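# Complete Phase Locking and Dynamical Phase Transitions in Driven Neurons with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a sinusoidally driven threshold neuron that remembers all of its past spikes. The memory kernel is an integrable positive mixture of decaying exponentials, with bounded rates and a mild tail condition. We prove that almost every mean current below an explicit bound is phase locked. For the integrate-and-fire neuron this bound is exactly the onset of discontinuity in the return map. Below a second, smaller bound we find the scaling law at both edges of every plateau, for two classes of kernels. Exponential memory gives the square-root and logarithmic laws that Engelbrecht and Mirollo found for the integrate-and-fire neuron. Memory decaying like $t^{-\gamma}$, with $\gamma>1$, gives the exponents $\max(1/2,1/\gamma)$ and $1/\gamma$, which coincide for $\gamma\le2$. For such power-law memory the null set of unlocked currents has Hausdorff dimension at least $2/(1+\gamma)$.

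---

A cortical neuron does not forget one spike when it fires the next. Each action potential lowers the cell's excitability, and these effects accumulate over many time scales. Models that predict recorded spike times therefore sum an after-potential over the whole firing history [1,2], and measured after-potentials can follow a power law for many seconds [3]. The theory of entrainment to a rhythm, in contrast, was built on the integrate-and-fire (IF) neuron, whose reset erases the past and reduces the dynamics to a circle map [4,5,6].

Engelbrecht and Mirollo [7] interpreted the edges of the IF entrainment plateaux as phase transitions. They found a square-root law at tangent bifurcations and a logarithmic law at discontinuous ones, and proposed the IF model as a guide to universal behavior in more realistic neurons. In this letter we determine how much of that picture survives when the neuron has memory.

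We measure time in drive periods and write the potential, relative to threshold, as
$$u(t)=I+h(t)+\xi(t)-\sum_{t_j<t}\eta(t-t_j),\qquad h(t)=E\cos2\pi t .\tag{1}$$
Here $E>0$, and $\xi$ is any continuous transient tending to zero. The neuron starts with $u<0$ and fires whenever $u$ reaches $0$. We assume $I>-E$, so that there are infinitely many spikes $t_1<t_2<\cdots$, with $t_n\to\infty$.

Put $k=-\eta'$. Throughout we assume that, for some finite nonzero positive measure $\mu$,
$$\eta(t)=\int_{(0,\lambda]}e^{-\alpha t}\,d\mu(\alpha),\qquad \int_0^\infty\eta<\infty,\qquad \eta(t)\le C(1+t)\,k(t).\tag{2}$$
Then $k$ is positive and decreasing, sums of translates of $\eta$ are log-convex, and
$$k\le\lambda\eta,\qquad |k'|\le\lambda k,\qquad \int_0^\infty t\,k(t)\,dt<\infty,\qquad t^2k(t)\to0 .\tag{3}$$
We write $A\asymp B$ when $A/B$ lies between positive constants. The memory is *exponential* if $\mu$ is supported away from $0$. It is *power-law* if $\eta\asymp(1+t)^{-\gamma}$ with $\gamma>1$, in which case $k\asymp(1+t)^{-1-\gamma}$ by monotonicity. In both classes the last two conditions in (2) are automatic.

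Two currents will be important:
$$I_c=\frac{E}{1-e^{-3\lambda/4}}\;<\;I_*=E\sqrt{1+(2\pi/\lambda)^2}.\tag{4}$$
The IF neuron is the case $\eta=\Delta v\,e^{-\lambda t}$, and $I<I_*$ is then precisely the discontinuous regime of [7]. Adding any number of slower adaptive thresholds, as in [2], changes neither $I_c$ nor $I_*$.

As in [7], the basic observable is the average interspike interval
$$\rho(I)=\lim_{n\to\infty}t_n/n .\tag{5}$$
The set where $\rho=p/q$, in lowest terms, is the $p/q$ *plateau*.

**Theorem 1.** *The limit (5) exists and is independent of the transient and the starting time. It is continuous and nonincreasing in $I$, and tends to infinity as $I\downarrow-E$. In the interior of the $p/q$ plateau every spike sequence obeys $t_n=np/q+O(1)$, and for a suitable transient $t_{n+q}=t_n+p$.*

**Theorem 2.** *Let $I_0<I_c$ be an edge of any plateau $p/q$. Let $I$ lie outside the plateau at distance $\epsilon\to0$ from $I_0$, and put $\Delta=|\rho(I)-p/q|$. Then, with constants depending on the edge,*

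| memory | left edge | right edge |
|---|---|---|
| exponential | $\Delta\asymp\epsilon^{1/2}$ | $\Delta\asymp1/\ln(1/\epsilon)$ |
| power-law | $\Delta\asymp\epsilon^{\max(1/2,\,1/\gamma)}$ | $\Delta\asymp\epsilon^{1/\gamma}$ |

**Theorem 3.** *For every kernel satisfying (2), the staircase is complete on $(-E,I_*)$: the value $\rho(I)$ is rational for almost every $I$ in this range. Every rational attained there has a plateau of positive width. For power-law memory, the currents in this range with irrational $\rho$ form a set of Hausdorff dimension at least $2/(1+\gamma)$.*

Complete locking has long been known for classes of circle maps with a gap or a flat piece [5,8,9], and we make no claim to the single-exponential case. The role of convexity in selecting the type of edge appears in [7,10]. All of this work is one-dimensional. For a two-dimensional neuron with a dynamic threshold, Granados and Huguet [11] obtained periodic orbits where contraction can be checked numerically. We know of no earlier completeness theorem for smoothly driven neurons with cumulative memory. The obstacle is that the state can be infinite-dimensional, while spikes that graze threshold cause unbounded expansion.

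We borrow order preservation and hull functions from Frenkel–Kontorova theory [12], where completeness has been proved under uniform hyperbolicity [13]. We assume no hyperbolicity. Summing distortion along disjoint intervals goes back to Denjoy and Schwartz, and testing the slope of a rotation number at convergents appears in [14]. The number $2/(1+\gamma)$ also occurs for the staircase of long-range Ising chains [15].

We begin with the order structure. Set $\eta(t)=\eta(0)$ for $t<0$. For a sequence $x=(x_j)$ that tends linearly to $-\infty$ as $j\to-\infty$, define
$$u_n^x(t)=I+h(t)-\sum_{j<n}\eta(t-x_j),\tag{6}$$
$$F_n^-(x)=\min\{t:u_n^x(t)\ge0\},\qquad F_n^+(x)=\inf\{t:u_n^x(t)>0\}.$$
Both $F_n^\pm$ are nondecreasing in $x$. If $x_j<y_j$ for all $j<n$, then $u_n^x>u_n^y$, so $F_n^+(x)<F_n^-(y)$.

Call $x$ *lower* if $x_n\le F_n^+(x)$ for all $n\in\mathbb Z$, that is, if $u_n^x\le0$ on $(-\infty,x_n]$. Since $u_n^x\le u_{n-1}^x$, it suffices to check this on $(x_{n-1},x_n]$. Call $x$ *upper* if $x_n\ge F_n^-(x)$ for all $n$. This holds whenever every $u_n^x(x_n)\ge0$.

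A *train* is a lower sequence with $u_n^x(x_n)=0$ for all $n$. It is a bi-infinite spike sequence that is allowed to touch threshold without firing. Trains are strictly increasing, because $u_n^x\le-\eta(0)$ up to time $x_{n-1}$.

Under coordinatewise convergence with uniform linear bounds, the potentials (6) converge locally uniformly. Hence $F_n^-$ is lower semicontinuous, and the properties of being lower or a train pass to limits.

Say that $x$ has slope $a$ if $x_n=na+O(1)$. At a given current,
$$x\text{ lower and }y\text{ upper}\quad\Longrightarrow\quad\operatorname{slope}x\le\operatorname{slope}y.\tag{7}$$
Otherwise $x_j<y_j$ in the remote past. Induction then gives $x_n<y_n$ for all $n$, which contradicts the slopes.

*Proof of Theorem 1.* A *hull* is a nondecreasing function with $\psi(\theta+1)=\psi(\theta)+1$. It satisfies $|\psi(\theta+a)-\psi(\theta)-a|\le1$. Given $\rho>0$, a hull generates the sequences $\psi(\theta+n\rho)$. Applying $F_0^\pm$ to these defines hulls $T^\pm\psi$. Call $\psi$ lower if $\psi\le T^+\psi$.

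The identity is lower when $\sum_{j\ge1}\eta(j\rho)\ge I+E$. Conversely, evaluating at a maximum of $h$ shows that a lower hull requires $\sum_{j\ge1}\eta(j\rho-2)\ge I+E$. Thus the values of $\rho$ admitting a lower hull form a nonempty bounded set. Its supremum is attained: use Helly's theorem, pass to the limit for all but countably many $\theta$, and take left limits. We denote this maximum by $\rho(I)$ and show that it equals (5). It is nonincreasing in $I$ and diverges as $I\downarrow-E$.

At $\rho=\rho(I)$, define the increasing sequence
$$\chi_0=\mathrm{id},\qquad\chi_{m+1}=\max(\mathrm{id},T^-\chi_m).$$
By induction, $\chi_m(\theta)$ is lower semicontinuous in $(\theta,\rho)$. If some $\chi_m(0)>1$, the same would hold for a slightly larger $\rho$. There $\chi_m>\mathrm{id}$, so $\chi_m=T^-\chi_{m-1}\le T^-\chi_m$ would be lower, contradicting maximality. Hence $\chi_m$ increases to a hull $\chi$, and $T^-\chi\le\chi$.

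Subtract an integer from a lower hull so that it lies strictly below $\chi$, and iterate $T^+$. The iterates increase and stay strictly below $\chi$. Their limit $\psi$ generates trains of slope $\rho(I)$. By (7), lower sequences have slope at most $\rho(I)$, and upper sequences have slope at least $\rho(I)$. Limits of hulls of trains again generate trains, so $\rho(I)$ is continuous.

Now take a solution of (1) and a small $\epsilon>0$. Choose $n_1$ so that $|\xi|<\epsilon/2$ from time $t_{n_1}$ on. Translate a train $x$ of current $I-\epsilon$ by an integer so that $x_j\ge t_j$ for $1\le j\le n_1$. At a first index with $x_n<t_n$ we would have $u(x_n)>0$, so no such index exists.

Next translate a train $x'$ of current $I+\epsilon$ so that $x'_j\le t_j$ for $1\le j\le n_1$ and $\sum_{j\le0}\eta(t_{n_1}-x'_j)<\epsilon/2$. Inductively its potential is positive at $t_n$ for $n>n_1$, so $x'_n\le t_n$. These two bounds and continuity give (5). Inside a plateau they give $t_n=np/q+O(1)$.

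Finally, inside a plateau, iterate $T^-$ starting from the hull of a slightly larger current, placed below $\chi$. The iterates increase to a fixed point of $T^-$. Its trains are periodic and fire at first contact with threshold. The spikes with $j\le0$ supply the required transient. ∎

The discontinuity of the IF map has the following counterpart. A *graze* of a train $x$ is a time $t\le x_n$ at which $u_n^x$ and its derivative both vanish. Define $t_*\in(\frac14,\frac12)$ by $\cos2\pi t_*=-E/I_*$.

**Lemma 1.** *Let $-E<I<I_*$.*

*(a) There is $w>0$, valid also for all smaller currents, such that no train fires within $w$ of $t_*+\mathbb Z$.*

*(b) Every graze $t$ of $u=u_n^x$ lies in $(m,m+t_*)$ for an integer $m$. Moreover $u''(t)<0$, and $u<0$ on $(t,m+t_*]$.*

*(c) If $I<I_c$, then $(\ln(I+h))''<0$ at every spike of every train.*

*Proof.* Write $u=I+h-S$. The sinusoid $g=h'+\lambda h$ has its minimum $-\lambda I_*$ at $t_*$. At a spike, (3) gives $0\le u'\le h'+\lambda S=g+\lambda I$. This proves (a).

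At a graze $h'=S'<0$, so the phase lies in $(0,\frac12)$. Also $u''\le0$, so $h''\le S''\le-\lambda h'$, which says $g'\le0$. The inequality used for (a) excludes $t_*$ itself, so the phase lies in $(0,t_*)$. Now
$$(\ln(I+h))''=-\frac{4\pi^2E\,(E+I\cos2\pi t)}{(I+h)^2}.\tag{8}$$
This is negative on the interval $[0,t_*]\cap\{I+h>0\}$. Since $S$ is log-convex, $\ln(I+h)-\ln S$ has negative second derivative from the graze to the end of that interval. It has a double zero at the graze, and (b) follows.

Suppose (c) fails at a spike $t$. Then $I\ge E$, the phase lies in $(\frac14,\frac34)$, and $I+h(t)\le(I^2-E^2)/I$. On the other hand,
$$I+h(t)=S(t)\ge e^{-3\lambda/4}S(\lfloor t\rfloor)\ge e^{-3\lambda/4}(I+E).$$
Together these force $I\ge I_c$. ∎

The forbidden phases open every plateau. If the $p/q$ plateau is $[I^-,I^+]$ with $I^-<I_*$, we claim that
$$I^+-I^-\ge2w\,k(p+1).\tag{9}$$
Take $I$ slightly below $I^-$, so that $0<q\rho-p<\rho$. Choose $\theta$ with $\psi(\theta-(q\rho-p))<t_*<\psi(\theta)$, and put $x_n=\psi(\theta+n\rho)$. Extend the spikes with $-q<n\le0$ to a sequence satisfying $z_{n+q}=z_n+p$.

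Then $z_j\ge x_j$ for $j\le0$, and $x_{-q}+2w\le z_{-q}\le z_{-q+1}$. Hence $u_n^z\le-2w\,k(q\rho+1)$ on $(z_{n-1},z_n]$ for $-q<n\le0$. So $z$ is still lower when the current is raised by $2w\,k(q\rho+1)$. Letting $I\uparrow I^-$ gives (9).

Near an edge of $p/q$, take a fraction $p'/q'$ on the appropriate side with $|p'q-pq'|=1$. The plateaux $(mp+p')/(mq+q')$ with $m\ge1/\Delta$ all lie between $I_0$ and $I$. Summing (9) over them gives
$$\epsilon\ge c\,\eta(C/\Delta).\tag{10}$$
Thus $\Delta\le C/\ln(1/\epsilon)$ for exponential memory and $\Delta\le C\epsilon^{1/\gamma}$ for power-law memory. This holds at every edge below $I_*$.

*Proof of Theorem 2.* We first identify the bifurcation at each edge. The sequences with $X_{n+q}=X_n+p$ form a copy of $\mathbb R^q$, which we give the $\ell^1$ distance. Let $\mathcal P$ be the set of trains among them at current $I_0$. It is nonempty, and compact modulo integer translations. Near $X\in\mathcal P$ define
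$$V_n(Y)=\ln(I_0+h(Y_n))-\ln\sum_{j<n}\eta(Y_n-Y_j),\qquad1\le n\le q.\tag{11}$$
This has the sign of $u_n^Y(Y_n)$ and comparable size. By Lemma 1(c) and log-convexity, its second derivative in a direction $\zeta$ is at most $-c\zeta_n^2$.

The Jacobian $DV(X)$ has negative off-diagonal entries. By the Perron–Frobenius theorem, its eigenvalue $\Lambda$ of least real part is real and has positive right and left eigenvectors $v$ and $v^*$. We extend $v$ periodically.

Consider a left edge. If $\Lambda\ne0$, a small displacement along $v$ or $-v$ makes every $V_n$ positive. This gives an upper sequence of slope $p/q$ at a current below $I_0$, which is impossible. So $\Lambda=0$, and the bifurcation is tangent. The function $v^*\cdot V$ then has a critical point at $X$ with negative definite Hessian. Hence $|Y-X|^2\le C|V(Y)|$ nearby.

Consider a right edge, and suppose $\Lambda\le0$. Then every $V_n(X+\sigma v)<0$ for small $\sigma>0$. Let $Y=X+\sigma v$. For $t\le X_n$ we have $u_n^Y(t)<u_n^X(t)\le0$. For $t=X_n+\sigma'v_n$ with $0<\sigma'\le\sigma$ we have $u_n^Y(t)\le u_n^{X+\sigma'v}(t)<0$. So $Y$ is lower at a current above $I_0$, which is impossible. Thus $\Lambda>0$, and $DV(X)$ is invertible.

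Put $\nu=2$ at a left edge and $\nu=1$ at a right edge. We have shown that $\mathcal P$ is finite modulo translations and that, in a fixed neighborhood of $\mathcal P$,
$$\operatorname{dist}(Y,\mathcal P)^\nu\le C|V(Y)|.\tag{12}$$

At a left edge the tangency creates a bottleneck. Let $L$ be a multiple of $q$, and set
$$z_n=X_n+A\epsilon n\,v_n\quad(1\le n\le L),\qquad z_{n+L}=z_n+Lp/q+1 .$$
Suppose $A\epsilon L$ is small. For $1\le n\le L$, the past of $z_n$ lies below $X+A\epsilon nv$, and its latest spike is earlier by at least $A\epsilon\min v$. Since $\Lambda=0$, at current $I_0-\epsilon$ we obtain
$$u_n^z(z_n)\ge-C(A\epsilon L)^2-\epsilon+cA\epsilon .$$
Take $A=2/c$ and $L\asymp\epsilon^{-1/2}$ with a small constant. Then $z$ is upper, so $\Delta\le1/L\le C\epsilon^{1/2}$. Together with (10), this gives all four upper bounds.

For the lower bounds, take the train $x_n=\psi(n\rho)$ at current $I$. Let $X^m$ be the periodic sequence that agrees with $x$ on the block $mq<n\le(m+1)q$. Thus
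$$X_n^m=\psi\big(n\rho+m(q\rho-p)\big),\qquad1\le n\le q.$$
All coordinates move in the same direction as $m$ increases. Choose the sign in $\sigma_m=\pm\sum_{n=1}^qX_n^m$ so that $\sigma_m$ is nondecreasing. Then
$$|X^m-X^{m-i}|=\sigma_m-\sigma_{m-i}=q^2\Delta\,i+O(1).$$
Put $R_m=\sum_{i\ge1}k(i/2)(\sigma_m-\sigma_{m-i})$.

For $n$ in block $m$, and times within a bounded distance of that block, replacing $x$ by $X^m$ changes $u_n$ by at most $CR_m$. Indeed, in either sequence the spikes of block $m-i$ lie at least $i/2-C$ in the past. So $X^m$ is lower at current $I-CR_m$ and upper at current $I+CR_m$. By (7), $\epsilon\le CR_m$.

If $R_m$ is small enough, compactness now places $X^m$ in the neighborhood where (12) holds, and $|V(X^m)|\le CR_m$. Let $\Sigma$ be the discrete periodic set of the sums $\pm\sum_{n=1}^qX_n$ with $X\in\mathcal P$. We obtain
$$\epsilon+\operatorname{dist}(\sigma_m,\Sigma)^\nu\le CR_m .\tag{13}$$
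The left side is bounded, so after enlarging $C$ this holds for every $m$.

In $1/\Delta$ steps, $\sigma_m$ moves a bounded distance. Cut this range into intervals, which we call zones. In a zone of size $r=2^i\epsilon^{1/\nu}$, $i\ge0$, the distance to $\Sigma$ lies in $(r,2r]$. The intervals where the distance is at most $\epsilon^{1/\nu}$ are also zones, of size $r=\epsilon^{1/\nu}$. There are boundedly many zones of each size. Each has length at most $2r$, and on it the left side of (13) is at least $r^\nu$.

For power-law memory, suppose $\sigma_m$ stays in one zone for $2l+1$ consecutive steps. Then $l\le C/\Delta$. Sum (13) over the last $l$ steps. The differences $\sigma_m-\sigma_{m-i}$ sum to at most $2ri$ when $i\le l$, and to at most $Cl(1+i\Delta)\le C'i$ when $i>l$. Therefore
$$l\,r^\nu\le C(r+l^{1-\gamma}),\qquad\text{so}\qquad l\le C(r^{1-\nu}+r^{-\nu/\gamma}).$$
Summing over zones gives $1/\Delta\le C(\epsilon^{-1/2}+\epsilon^{-1/\gamma})$ at a left edge and $1/\Delta\le C\epsilon^{-1/\gamma}$ at a right edge.

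For exponential memory there is $\vartheta<1$ such that $R_m\le CQ_m$, where
$$Q_m=\sum_{i\ge0}\vartheta^i(\sigma_{m-i}-\sigma_{m-i-1})$$
is bounded. The variable $W_m=\sigma_m-Q_m/2$ satisfies
$$W_m-W_{m-1}\ge\tfrac12(1-\vartheta)Q_m\ge c\big(\epsilon+\operatorname{dist}(W_m,\Sigma)^\nu\big).$$
It therefore spends at most $1+Cr^{1-\nu}$ steps in a zone of size $r$. Summing gives $1/\Delta\le C\epsilon^{-1/2}$ at a left edge and $1/\Delta\le C\ln(1/\epsilon)$ at a right edge. ∎

We turn to the currents between the plateaux. Fix $I\in(-E,I_*)$ with $\rho=\rho(I)$ irrational. Constants may now depend on $I$. We shall show that the staircase has unbounded difference quotients at $I$. The idea is that the forbidden phases create a jump in the hull, and its later echoes have finite total length. These echoes bound the response of all slightly earlier trains, even near grazing.

Take the hull $\psi$ of trains to be left-continuous. Its right limits also generate trains. Write $u_\theta$ and $u_{\theta+}$ for the potentials preceding the spikes $\psi(\theta)$ and $\psi(\theta+)$. By Lemma 1(a), we can shift $\theta$ so that $\psi(0)<t_*<\psi(0+)$.

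The hull is strictly increasing. Indeed, if $\psi(\theta)=\psi(\theta')$ with $\theta<\theta'$, the threshold condition forces $\psi$ to be constant on $[\theta,\theta']-j\rho$ for every $j\ge1$. The interiors of these intervals cover the circle, which is impossible for a hull.

**Lemma 2.** *For $\theta\notin\mathbb Z$, the slope $D=u_\theta'(\psi(\theta))$ is positive. There are constants $C$ and $d_*>0$, independent of $\theta$, such that*
$$u_\theta(\psi(\theta)+d)\le Dd\,e^{Cd}\qquad(0\le d\le d_*),\tag{14}$$
$$-u_\theta(\psi(\theta)-d)\ge Dd\,e^{-Cd}\qquad\big(0\le d\le\psi(\theta)-\psi(\lfloor\theta\rfloor+)\big).\tag{15}$$

*Proof.* Suppose $u_\theta$ or $u_{\theta+}$, for any real $\theta$, has a graze at $t\in(m,m+t_*)$. For $\theta'<\theta$ the potential is strictly larger, so $\psi(\theta')<t$. For $\theta'>\theta$ it is strictly smaller, so $\psi(\theta')>m+t_*$ by Lemma 1(b). Hence $\theta=m$ and $\psi(m)\le t<\psi(m+)$. In particular $D>0$ off the integers.

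By periodicity take $\theta\in(0,1)$. Any sequence of these trains has a subsequence converging to the train of some $\theta\in(0,1]$, or of some $\theta+$ with $\theta\in[0,1)$. So the interspike intervals are bounded below, and the first three derivatives of $u_\theta$ are uniformly bounded near $\psi(\theta)$.

If $D\to0$ along a sequence, any limit is a graze, where $u''<0$. Hence for small $D$ we have $u_\theta''\le0$ on a fixed neighborhood of $\psi(\theta)$. In all cases, therefore, $u_\theta''\le CD$ on that neighborhood. Taylor's formula gives (14) and (15) for $d\le d_*$.

For larger $d$ it suffices to show that $u_\theta\le-c$ on $[\psi(0+),\psi(\theta)-d_*]$, and then to enlarge $C$. If this failed, some limiting train would have a graze at a time in $[\psi(0+),\psi(1)-d_*]$. The first paragraph excludes this. ∎

*Proof of Theorem 3.* Define
$$y_n=\psi(n\rho),\qquad \ell_n=\psi(n\rho+)-y_n,\qquad D_n=u'_{n\rho}(y_n),$$
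$$k_{nj}=k(y_n-y_j),\qquad\kappa_j=k(j\rho).$$
Then $\ell_0>0$ and $\sum\ell_n\le1$. By (3), $k_{nj}\asymp\kappa_{n-j}$ and $\sum j\kappa_j<\infty$.

The threshold condition for the train $y+\ell$ gives
$$u_n^y(y_n+\ell_n)\ge e^{-\lambda\ell_n}\sum_{j<n}k_{nj}\ell_j.$$
So $\ell_n>0$ for $n\ge1$, and (14) yields
$$D_n\ell_n\ge e^{-C_1\ell_n}\sum_{0\le j<n}k_{nj}\ell_j\qquad(n\ge1).\tag{16}$$
The finitely many $n$ with $\ell_n>d_*$ are covered by enlarging $C_1$.

The opposite inequality holds to the left of $y$. Let $z_j=y_j-d_j$ with $d_j\ge0$. Suppose that $n\ge1$, that $z_n\ge\psi(\lfloor n\rho\rfloor+)$, and that $u_n^z(z_n)=\epsilon\ge0$. Then
$$-u_n^y(z_n)\le e^{\lambda d_n}\sum_{j<n}k_{nj}d_j-\epsilon.$$
By (15), enlarging $C_1$ if necessary,
$$D_nd_n\le e^{C_1d_n}\sum_{j<n}k_{nj}d_j-\epsilon .\tag{17}$$

We first apply this to a neighboring train. Let $p/q>\rho$ be a convergent of $\rho$ with $q$ large. Let $N>q$ be the next denominator and put $s=p-q\rho$. Recall that $s>1/(2N)$, and that $n\rho$ is at distance at least $s$ from the integers for $0<|n|<N$. Put
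$$x_n=\psi(n\rho-s)=y_{n+q}-p,\qquad\delta_n=y_n-x_n .$$
Any $N$ consecutive intervals $[n\rho-s,n\rho)$ are disjoint modulo $1$. So any $N$ consecutive $\delta_n$ sum to at most $1$. For $0<n<N$ the fractional part of $n\rho$ exceeds $s$, and hence $x_n\ge\psi(\lfloor n\rho\rfloor+)$.

For $0\le n<N$ let
$$b_n=B\ell_n\exp\Big(C_1\sum_{1\le m\le n}(\ell_m+\delta_m)\Big).$$
Then $b_n\asymp B\ell_n$, and (16) gives
$$D_nb_n\ge e^{C_1\delta_n}\sum_{0\le j<n}k_{nj}b_j\qquad(1\le n<N).\tag{18}$$
For these $n$, the tail condition in (2) gives
$$\sum_{j\le0}\kappa_{n-j}\delta_j\le\sum_{m\ge0}\kappa_{n+mN}\le\kappa_n+\frac{\eta(n\rho)}{N\rho}\le C\kappa_n .$$
We can therefore fix $B$, independently of $N$, so that
$$\sum_{j\le0}k_{nj}\delta_j\le k_{n0}b_0\qquad(1\le n<N).\tag{19}$$
Induction using (17) with $\epsilon=0$, (18) and (19) shows that $\delta_n\le b_n$ for $0\le n<N$.

Next we select $q$ consecutive spikes on which $b$ is small. Let $a_j=b_j$ for $N/16\le j<N$, and $a_j=0$ otherwise. Put $\beta=8\sum_ja_j/N$. Since $\sum\ell_j$ converges, $\beta=o(1/N)$ as $q\to\infty$.

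We use the one-sided maximal inequality: for a nonnegative sequence of total mass $A$, at most $A/\beta$ indices end a run of consecutive terms with average above $\beta$. It provides $n_1$ with $\max(q,N/2)\le n_1<N$ and
$$\sum_{n_1-M<j\le n_1}a_j\le M\beta\qquad\text{for all }M\ge q.\tag{20}$$
Indeed, if $N\le8q$ any such $n_1$ works, and otherwise at most $N/8$ candidates fail. Let $n_0=n_1-q$.

Let $G$ be the set of integers $i\in(n_0+q/4,\,n_0+q/2]$ such that
$$a_{i-M}+\dots+a_{i-1}\le16M\beta\qquad\text{for all }M\ge1.$$
By (20), this can fail only for $M<q$. Such runs lie in $(n_1-2q,n_1]$, which has mass at most $2q\beta$. So at most $q/8$ indices fail, and $|G|\ge q/10$ for large $q$. All elements of $G$ exceed $n_1/4\ge N/8$.

Let $f_n$ be the fraction of $G$ that exceeds $n$. It decreases from $1$ at $n_0$ to $0$ at $n_0+q/2$. For $n\le n_1$,
$$\sum_{0\le j<n}\kappa_{n-j}(f_j-f_n)b_j=\frac1{|G|}\sum_{i\in G,\ i\le n}\ \sum_{0\le j<i}\kappa_{n-j}b_j .$$
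The terms with $j<N/16$ contribute at most $Ck(N\rho/16)=o(N^{-2})$. For the others, summation by parts bounds the inner sum by $16\beta\sum_{m>n-i}\kappa_m$. They therefore contribute at most $16\beta|G|^{-1}\sum m\kappa_m$. Consequently
$$\epsilon_1:=e^{C_1}\max_{n\le n_1}\sum_{0\le j<n}k_{nj}(f_j-f_n)b_j=o\Big(\frac1{qN}\Big).\tag{21}$$

Lowering the current by $\epsilon_1$ is enough to carry $x$ onto $y$. Put $z_j=x_j$ for $j\le n_0$, and
$$z_n=\min\Big(y_n,\ \min\{t:u_n^z(t)\ge\epsilon_1\}\Big),\qquad n_0<n\le n_1 .$$
Then $x\le z\le y$, and $u_n^z\le\epsilon_1$ up to time $z_n$. We claim that $d_n=y_n-z_n$ satisfies $d_n\le f_nb_n$ for $1\le n\le n_1$. This is already known for $n\le n_0$. If $n>n_0$ and $d_n>0$, then $u_n^z(z_n)=\epsilon_1$. Induction with (17), (19), (21) and (18) gives
$$D_nd_n\le e^{C_1\delta_n}\sum_{0\le j<n}k_{nj}f_jb_j-\epsilon_1\le f_ne^{C_1\delta_n}\sum_{0\le j<n}k_{nj}b_j\le f_nD_nb_n .$$
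This proves the claim. In particular $z_n=y_n$ for $n_0+q/2\le n\le n_1$.

It remains to close the orbit. Extend the spikes $z_n$ with $n_0<n\le n_1$ to a sequence satisfying $Z_{n+q}=Z_n+p$. Since $y_{j+q}-p=x_j$, we have $Z_j=x_j$ for $n_0-q/2\le j\le n_0$. Only the more distant past has changed.

For $j$ in the $m$th preceding block, $n_0-mq<j\le n_0-(m-1)q$, we have
$$x_j-Z_j\le\delta_{j+q}+\dots+\delta_{j+mq}.$$
The sum of these bounds over the block is
$$\sum_{n_1-mq<i\le n_1}\delta_i\le Cmq/N .$$
When $n_1-mq\ge N/16$, this inequality follows from (20) and $\delta_i\le b_i$. Otherwise $mq\ge7N/16$, and it follows from the trivial bound $1+mq/N$.

Every changed spike in that block has $n_0-j\ge mq/2$. Hence, at times after $x_{n_0}$, passing from $z$ to $Z$ raises the potentials with $n_0<n\le n_1$ by at most
$$\epsilon_2=\frac CN\sum_{m\ge1}mq\,k(mq\rho/2)\le\frac{C'}{qN}\int_{q\rho/4}^\infty t\,k(t)\,dt=o\Big(\frac1{qN}\Big).$$
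So $Z$ is lower at current $I-\epsilon_1-\epsilon_2$, and it has slope $p/q$. By (7),
$$\frac{\rho(I-\epsilon_1-\epsilon_2)-\rho(I)}{\epsilon_1+\epsilon_2}\ge\frac{s/q}{\epsilon_1+\epsilon_2}\ge\frac1{2qN(\epsilon_1+\epsilon_2)}\longrightarrow\infty .$$
Thus the staircase has no finite derivative at any current in $(-E,I_*)$ where its value is irrational. A monotone function has a finite derivative almost everywhere, so these currents form a null set.

Positive widths were proved in (9). For the dimension, take a compact interval of currents in $(-E,I_*)$ on which $\rho$ is not constant. Let $\mathcal B_K$ be the set of values of $\rho$ there that satisfy $|\rho-p/q|\ge1/(Kq^2)$ for all $p/q$. Jarník's theorem [16] states that the badly approximable numbers in any interval have Hausdorff dimension one. So $\dim_H\mathcal B_K\to1$ as $K\to\infty$.

Consecutive convergent denominators of a number in $\mathcal B_K$ have ratio at most $K$. Between two values $\rho<\rho'$ in $\mathcal B_K$ there is therefore a convergent with $q\le C_K(\rho'-\rho)^{-1/2}$. For power-law memory, (9) shows that the corresponding currents differ by at least $c_K(\rho'-\rho)^{(1+\gamma)/2}$. Hence the staircase is Hölder with exponent $2/(1+\gamma)$ on the preimage of $\mathcal B_K$. That preimage has dimension at least $\frac2{1+\gamma}\dim_H\mathcal B_K$, and we let $K\to\infty$. ∎

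To summarize, complete locking persists throughout the discontinuous regime of the IF neuron when any slower memory of the form (2) is added. No bound larger than $I_*$ works for all kernels. For $\eta=e^{-\lambda t}$ and $I>I_*$ the return maps are analytic circle diffeomorphisms, and Herman [17] showed that a smooth family of these with nonconstant rotation number is unlocked on a set of positive measure.

Some restriction on the current is also needed in Theorem 2, since tangent right edges below $I_*$ were observed numerically in [7]. We have not classified the edges between $I_c$ and $I_*$. Nor have we proved that $2/(1+\gamma)$ is the exact dimension.

In the language of statistical mechanics, the range of the memory plays the role of the range of an interaction. Below $I_c$, all exponential kernels share the two edge laws of [7]. Any power-law tail replaces the logarithm by a power. The square root is more robust, and persists down to $\gamma=2$. For $1<\gamma\le2$ the two bifurcations remain geometrically different, but the firing rate has the same exponent at both.

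For experiments, this suggests using entrainment to measure memory. In the low-current regime of the model, the exponent at the high-current edge of any plateau is the reciprocal of the decay exponent of a power-law after-potential. That exponent could then be read from the firing rate under sinusoidal current injection and compared with a direct fit of the kernel.

---

[1] W. Gerstner and W. Kistler, *Spiking Neuron Models* (Cambridge, 2002).

[2] R. Kobayashi, Y. Tsubo and S. Shinomoto, Front. Comput. Neurosci. **3**, 9 (2009).

[3] C. Pozzorini, R. Naud, S. Mensi and W. Gerstner, Nat. Neurosci. **16**, 942 (2013).

[4] B. W. Knight, J. Gen. Physiol. **59**, 734 (1972).

[5] J. P. Keener, F. C. Hoppensteadt and J. Rinzel, SIAM J. Appl. Math. **41**, 503 (1981).

[6] R. Brette, J. Math. Biol. **48**, 38 (2004).

[7] J. R. Engelbrecht and R. Mirollo, *Dynamical phase transitions in driven integrate-and-fire neurons*, arXiv:0710.0391.

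[8] C. Boyd, Ergodic Theory Dynam. Systems **5**, 27 (1985); G. Świątek, *ibid.* **9**, 173 (1989); J. J. P. Veerman, Nonlinearity **2**, 419 (1989).

[9] M. Levi and A. Okunev, *Thick Arnold tongues*, arXiv:2411.00175.

[10] G. Derks, P. A. Glendinning and A. C. Skeldon, *Creation of discontinuities in circle maps*, arXiv:1903.06968.

[11] A. Granados and G. Huguet, *Gluing and grazing bifurcations in periodically forced 2-dimensional integrate-and-fire models*, arXiv:1610.02930.

[12] A. A. Middleton, Phys. Rev. Lett. **68**, 670 (1992); C. Baesens and R. S. MacKay, Nonlinearity **11**, 949 (1998).

[13] T. Shi and J. Xue, *On Aubry's completeness conjecture*, arXiv:2605.00305.

[14] S. Matsumoto, *Derivatives of the rotation number of one parameter families of circle diffeomorphisms*, Kodai Math. J. **35** (2012).

[15] P. Bak and R. Bruinsma, Phys. Rev. Lett. **49**, 249 (1982); R. Bruinsma and P. Bak, Phys. Rev. B **27**, 5824 (1983).

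[16] V. Jarník, Prace Mat.-Fiz. **36**, 91 (1928).

[17] M. Herman, *Mesure de Lebesgue et nombre de rotation*, Lecture Notes in Math. **597**, 271 (Springer, 1977).
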